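# φ-DIVERGENCE PROXIMAL POINT ALGORITHMS BEYOND THE ORTHANT: AN OBSTRUCTION ON 2×2 MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** – Burachik and Iusem proved convergence of the proximal point method with φ-divergences for complementarity problems on the orthant, for all kernels φ in a class Φ₅. We show that their theorem does not carry over to the cone of positive semidefinite 2×2 matrices if the divergence is to remain jointly convex. We consider all matrix extensions of the divergence which are jointly convex, homogeneous, orthogonally invariant, strictly convex in the first argument and sufficiently smooth. For an open and dense set of kernels in Φ₅, every such extension makes the method cycle on some strongly monotone linear complementarity problem, with regularization parameters taking at most two values. For the Hirche–Tomamichel extension we determine exactly which kernels of Φ₅ are free of such cycles: those with $(t-1)(t\varphi''(t)-\varphi''(1))\le 0$ for all $t>0$. For these kernels, and on every pointed hyperbolicity cone, the iterates are bounded and their cluster points are solutions, provided that the problem is solvable, the parameters are bounded, and the operator is maximal monotone, paramonotone and defined around the cone.

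**Keywords:** Complementarity problems, proximal point methods, φ-divergences, semidefinite cone, periodic orbits.

## 1. INTRODUCTION

The subject of this paper is the range of validity of proximal methods with φ-divergences. Let $K\subset\mathbf R^n$ be a closed convex cone with nonempty interior $\Omega$ and dual cone $K^*$. For a monotone operator $T:\mathbf R^n\to\mathcal P(\mathbf R^n)$, the complementarity problem $\mathrm{CP}(T,K)$ asks for $z$ and $u\in T(z)$ with
$$z\in K,\qquad u\in K^*,\qquad \langle z,u\rangle=0 .$$
The choice $K=\mathbf R^n_+$ gives the nonlinear complementarity problem. The simplest nonpolyhedral choice is the cone $\mathbf S^2_+$ of positive semidefinite 2×2 matrices, which is isometric to the second order cone in $\mathbf R^3$.

Interior versions of the proximal point algorithm [19] compute $x^{k+1}\in\Omega$ from
$$0\in T(x^{k+1})+\lambda_k\nabla D(x^{k+1},x^k),\tag{1}$$
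where $D$ is a distance-like function and $\nabla$ acts on the first argument. On the orthant one may take for $D$ a φ-divergence
$$d_\varphi(x,y)=\sum_j y_j\,\varphi(x_j/y_j).\tag{2}$$

For convex minimization this method was studied in [12, 20]. Auslender and Haddou [1] treated monotone operators with the Kullback–Leibler kernel. Burachik and Iusem [5] obtained convergence for a whole class of kernels, called $\Phi_5$, when $T$ is paramonotone and pseudomonotone, the problem is solvable, $\{\lambda_k\}$ is bounded, and certain conditions ensure that the iterates exist. On the semidefinite cone and on symmetric cones, the Kullback–Leibler case was developed for convex minimization in [7] and [6]. A general framework for conic problems is given in [2].

It is natural to expect that the whole class $\Phi_5$ can be carried to matrices once the right analogue of (2) is chosen. Quantum information theory offers many candidates; see [4, 10, 11, 15]. Our main result, Theorem 3, says that no choice works among the smooth ones that keep the convexity, homogeneity and symmetry of (2). For an open and dense set of kernels in $\Phi_5$, *every* matrix extension of $d_\varphi$ (Definition 3) admits a nonconstant periodic sequence (1) on $\mathbf S^2_+$. The operator is affine and strongly monotone, the solution is interior, and $\lambda_k$ takes at most two values. We know of no earlier obstruction of this kind.

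The proof rests on a dichotomy. If the metric which $D$ induces on the diagonal is not the Hessian of the von Neumann entropy, then short steps spiral away from the solution of a suitable problem. If it is that Hessian, then short steps almost conserve the relative entropy, and a cycle arises from a single long step which increases it. When $\varphi$ is close to a function with a suitable corner, joint convexity nearly determines $D$ near certain noncommuting pairs, and forces such a step.

Some kernels do survive. We use the divergences of Hirche and Tomamichel [11], which are built on Frenkel's formula for the relative entropy [8]. We show that they give a method on every pointed hyperbolicity cone when $\varphi$ lies in a class $\Phi_6$, which contains all the examples of [5]. For these divergences the class $\Phi_6$ is exact, already on $\mathbf S^2_+$.

## 2. φ-DIVERGENCES AND THEIR MATRIX EXTENSIONS

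Let $\Phi$ be the set of strictly convex $C^2$ functions $\varphi$ on $(0,\infty)$ with $\varphi(1)=\varphi'(1)=0$ and $\varphi''(1)=1$. The last condition is a normalization, since a positive factor can be absorbed in $\lambda_k$. We give $\Phi$ the topology of uniform convergence on compact subsets of $(0,\infty)$.

**DEFINITION 1:** *We set*
$$\begin{aligned}
\Phi_4&=\{\varphi\in\Phi:\ 1-1/t\le\varphi'(t)\le\log t\ \text{ for all }t>0\},\\
\Phi_5&=\{\varphi\in\Phi_4:\ \varphi'(t)>1-1/t\text{ for }t\ne1,\ \ \lim_{t\to0}t\varphi'(t)>-1,\ \ \lim_{t\to\infty}\varphi'(t)>1\},\\
\Phi_6&=\{\varphi\in\Phi_4:\ (t-1)(t\varphi''(t)-1)\le0\ \text{ for all }t>0\}.
\end{aligned}$$

The first two classes are those of [5].

*Example 1:* The kernels
$$\psi(t)=t\log t-t+1,\qquad t-\log t-1,\qquad \varphi_H(t)=2(\sqrt t-1)^2$$
have $t\varphi''(t)$ equal to $1$, $t^{-1}$ and $t^{-1/2}$, respectively. They and their convex combinations belong to $\Phi_6$.

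*Example 2:* Let $\varphi(1)=0$ and $\varphi'(t)=\log t-\frac14\sin^2(\log t)$. Then $t\varphi''(t)=1-\frac14\sin(2\log t)$. Since $\frac14\sin^2\tau<\tau-1+e^{-\tau}$ for $\tau\neq0$, this kernel belongs to $\Phi_5\setminus\Phi_6$.

**DEFINITION 2:** *A function $D:\Omega\times\Omega\to\mathbf R_+$ is a* regular distance *if each $D(\cdot,y)$ is strictly convex and differentiable, $\nabla D$ is continuous on $\Omega\times\Omega$, and*
$$\nabla D(x,y)=G(y)(x-y)+o(\|x-y\|)\tag{3}$$
*uniformly for $y$ in compact subsets of $\Omega$, where $G$ is a $C^1$ field of symmetric positive definite operators. We call $G$ the* metric *of $D$.*

The smoothness conditions hold, for instance, if $D$ is $C^3$, vanishes on the diagonal and has there a positive definite Hessian in $x$.

We denote by $\mathbf S^2$ the space of symmetric 2×2 matrices, with $\langle X,Y\rangle=\operatorname{tr}XY$, and by $\mathbf S^2_{++}$ the interior of $\mathbf S^2_+$.

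**DEFINITION 3:** *A* matrix extension *of $d_\varphi$ is a regular distance $D$ on $\mathbf S^2_{++}$ such that*

- *(E1) $D$ is jointly convex and positively homogeneous of degree one;*
- *(E2) $D(QXQ^t,QYQ^t)=D(X,Y)$ for all orthogonal $Q$;*
- *(E3) $D(\operatorname{diag}x,\operatorname{diag}y)=d_\varphi(x,y)$.*

The next two bounds are the usual comparisons with prepared and measured divergences; see [15].

**LEMMA 1:** *Suppose that $D$ satisfies (E1)–(E3). Then*

*i) $D$ is subadditive in the pair $(X,Y)$, and $D(tW,W)=\varphi(t)\operatorname{tr}W$;*

*ii) if $P_1,P_2$ are complementary orthogonal projections of rank one, then*
$$D(X,Y)\ge\sum_i\langle P_i,Y\rangle\,\varphi\big(\langle P_i,X\rangle/\langle P_i,Y\rangle\big),$$
*with equality when $X$ and $Y$ commute with $P_1$.*

*Proof:* Subadditivity follows from (E1), and the equalities from (E2) and (E3). For the inequality, average $(X,Y)$ with its conjugate by the reflection $P_1-P_2$, and use (E1) and (E2). □

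## 3. AN INTEGRAL EXTENSION TO HYPERBOLICITY CONES

Let $p$ be a homogeneous polynomial of degree $m$ on $\mathbf R^n$, and let $p(e)=1$. Assume that for each $x$ the roots $\xi_1(x)\ge\dots\ge\xi_m(x)$ of $t\mapsto p(te-x)$ are real, and that they all vanish only for $x=0$. We call $K=\{\xi_m\ge0\}$ a *pointed hyperbolicity cone*. Orthants, second order cones and semidefinite cones are examples. For $\mathbf S^2_+$ we always take $p=\det$ and $e=I$.

We need three known results.

**(F1)** $K$ is a closed convex cone with interior $\Omega=\{\xi_m>0\}$. The function $\operatorname{tr}x=\sum_i\xi_i(x)$ is linear, and each sum $\xi_1+\dots+\xi_j$ is sublinear [3].

**(F2)** For all $x,y$ there exist real symmetric $m\times m$ matrices $X,Y$ such that the $\xi_i(ax+by)$ are the eigenvalues of $aX+bY$ for all real $a,b$. This is the Helton–Vinnikov theorem, in the form given in [13].

**(F3)** For positive definite matrices $X,Y$,
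$$\operatorname{tr}\big(X(\log X-\log Y)-X+Y\big)=\int_0^1\operatorname{tr}(sY-X)_+\frac{ds}s+\int_1^\infty\operatorname{tr}(X-sY)_+\frac{ds}s .$$
This is [8], Theorem 6, after a change of variable.

Put $E(x)=\sum_i\max\{\xi_i(x),0\}$. By (F1), $E$ is sublinear. It vanishes on $-K$, so it is nondecreasing for the order defined by $K$. It is analytic on $\{p\ne0\}$, where therefore $\nabla E\in K^*$. Also, $E(x)-E(-x)=\operatorname{tr}x$.

Let $H(x)=\sum_i(\xi_i\log\xi_i-\xi_i)(x)$. This function is continuous on $K$ and analytic on $\Omega$. For matrices, $\nabla H(X)=\log X$ and $\nabla^2H$ is positive definite. By (F2), $\nabla^2 H$ is positive definite in general.

Differentiating $H(cx)=cH(x)+c\log c\operatorname{tr}x$ in $c$ gives $\langle\nabla H(x),x\rangle=H(x)+\operatorname{tr}x$. Thus the Bregman distance of $H$ is
$$B(z,x)=H(z)-\langle\nabla H(x),z\rangle+\operatorname{tr}x\ \ge0\qquad(z\in K,\ x\in\Omega),$$
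and
$$B(z,y)-B(z,x)=\langle\nabla H(x)-\nabla H(y),z\rangle-\operatorname{tr}(x-y).\tag{4}$$
The same scaling identity gives $0\le B(z,x/2)=B(z,x)+\log2\operatorname{tr}z-\frac12\operatorname{tr}x$. Since the trace is positive on $K\setminus\{0\}$, the sublevel sets of $B(z,\cdot)$ are bounded.

**DEFINITION 4:** *For $x,y\in\Omega$, let*
$$L_\varphi(x,y)=\int_0^1\varphi''(s)E(sy-x)\,ds+\int_1^\infty\varphi''(s)E(x-sy)\,ds.\tag{5}$$

For matrices this is the divergence of [11]. The matrix versions of the measure $\nu$ below, and of formula (6) for $\varphi=\psi$, appear in [14].

**PROPOSITION 1:** *Let $\varphi\in\Phi$. Then*

*i) $L_\psi=B$ on $\Omega\times\Omega$;*

*ii) $L_\varphi$ is a regular distance with metric $\nabla^2H$, and*
$$\nabla L_\varphi(x,y)=\int_1^\infty\varphi''(s)\nabla E(x-sy)\,ds-\int_0^1\varphi''(s)\nabla E(sy-x)\,ds;\tag{6}$$

*iii) $L_\varphi=d_\varphi$ on the orthant, and on $\mathbf S^2_{++}$ it is a matrix extension of $d_\varphi$;*

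*iv) if $\varphi\in\Phi_4$, then $\langle\nabla L_\varphi(x,y),x\rangle\ge\operatorname{tr}(x-y)$.*

*Proof:* i) Both sides depend only on the numbers $\xi_i(ax+by)$, so (F2) reduces the claim to (F3).

ii) Locally uniformly in $(x,y)$, the integrands in (5) vanish outside a compact subinterval of $(0,\infty)$. The function $E$ is Lipschitz, and $p(x-sy)=0$ for only finitely many $s$. Dominated convergence gives (6) and the continuity of $\nabla L_\varphi$.

For $y$ in a compact set, only values $|s-1|\le C\|x-y\|$ contribute to (6). Since $\varphi''(1)=\psi''(1)$, we get $\nabla L_\varphi-\nabla L_\psi=o(\|x-y\|)$. By (i), $\nabla L_\psi(x,y)=\nabla H(x)-\nabla H(y)$, and (3) follows with $G=\nabla^2H$.

Suppose that the midpoint inequality for $L_\varphi(\cdot,y)$ is an equality at two distinct points. Then the same is true of $E(\pm(\cdot-sy))$ for all $s$ in the dense set $\{\varphi''>0\}$, and hence for all $s>0$. So it is true of $B(\cdot,y)$, which contradicts the strict convexity of $H$.

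iii) Properties (E1) and (E2) are inherited from $E$. The rest is Taylor's formula
$$\varphi(t)=\int_0^1\varphi''(s)(s-t)_+\,ds+\int_1^\infty\varphi''(s)(t-s)_+\,ds.\tag{7}$$

iv) The convex function $s\mapsto E(x-sy)$ equals $\operatorname{tr}x-s\operatorname{tr}y$ for small $s$ and vanishes for large $s$. Its second derivative is therefore a nonnegative measure $\nu$ with compact support in $(0,\infty)$, and
$$\int d\nu=\operatorname{tr}y,\qquad\int t\,d\nu=\operatorname{tr}x,\qquad E(\pm(x-sy))=\int(\pm(t-s))_+\,d\nu(t).$$
By the homogeneity of $E$ and (7), $L_\varphi(cx,y)=\int\varphi(ct)\,d\nu(t)$ for $c>0$. The derivative at $c=1$ is $\int t\varphi'(t)\,d\nu\ge\int(t-1)\,d\nu=\operatorname{tr}(x-y)$. □

We can now carry to $K$ the inequality on which the analysis in [5] rests; compare formula (31) there.

**LEMMA 2:** *Let $\varphi\in\Phi_6$ and $x,y\in\Omega$. Then $\nabla H(x)-\nabla H(y)-\nabla L_\varphi(x,y)\in K^*$, and*
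$$\langle\nabla L_\varphi(x,y),z-x\rangle\le B(z,y)-B(z,x)\qquad\text{for all }z\in K.\tag{8}$$

*Proof:* By Proposition 1(i) and (6), the vector in question equals
$$\int_1^\infty\Big(\frac1s-\varphi''(s)\Big)\nabla E(x-sy)\,ds+\int_0^1\Big(\varphi''(s)-\frac1s\Big)\nabla E(sy-x)\,ds .$$
Both weights are nonnegative and $\nabla E\in K^*$. Now (8) follows from (4) and Proposition 1(iv). □

Formula (2) is additive in $\varphi$. The next proposition shows that (5) is the only way to keep this property while sending $\psi$ to the usual matrix relative entropy.

**PROPOSITION 2:** *Suppose that a function $D_\varphi$ satisfying (E1)–(E3) is assigned to every convex $C^2$ function $\varphi$ with $\varphi(1)=\varphi'(1)=0$. If the assignment is additive and $D_\psi=B$, then $D_\varphi=L_\varphi$ for all such $\varphi$.*

*Proof:* Fix $X,Y$, and choose $0<a<1<b$ with $aY\prec X\prec bY$. Then $(X,Y)=(aW,W)+(bW',W')$ for some $W,W'\succ0$. If $\varphi''=0$ on $[a,b]$, Lemma 1 gives $D_\varphi(X,Y)=0=L_\varphi(X,Y)$. By additivity, it remains to treat kernels for which $\varphi''$ has compact support.

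Suppose that $\varphi''$ is supported within distance $\eta$ of $s_0$. Let $X',Y'$ be the diagonal parts of $X,Y$ in an eigenbasis of $X-s_0Y$. The function $E(X-sY)-E(X'-sY')$ vanishes at $s_0$ and has Lipschitz constant at most $2\operatorname{tr}Y$. It also equals $E(sY-X)-E(sY'-X')$. By Lemma 1(ii),
$$D_\varphi(X,Y)\ge L_\varphi(X',Y')\ge L_\varphi(X,Y)-2\eta\operatorname{tr}Y\int\varphi''.$$
Splitting $\varphi''$ by arbitrarily fine partitions of unity, we obtain $D_\varphi(X,Y)\ge L_\varphi(X,Y)$ for all $\varphi$.

Finally, if $\varphi''$ has compact support, then $N\psi-\varphi$ is convex for a large integer $N$. The inequalities for $\varphi$ and $N\psi-\varphi$ add up to an equality, so both are equalities. □

## 4. STATEMENT OF THE ALGORITHM

Given a regular distance $D$ on $\Omega$, a maximal monotone operator $T$ and parameters $\lambda_k\in(0,\tilde\lambda]$, algorithm GPPA is the following.

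i) **Initialization:** Choose $x^0\in\Omega$.

ii) **Iterative step:** Let $x^{k+1}\in\Omega$ be a solution of (1).

By strict convexity, (1) has at most one solution.

**DEFINITION 5:** *We say that* GPPA cycles for $D$ *if it generates a nonconstant periodic sequence for some starting point, some strongly monotone affine operator $T(x)=A(x-z)$ with $z\in\Omega$, and some periodic sequence $\{\lambda_k\}$ taking at most two values.*

Such an operator satisfies every assumption placed on $T$ in [5]. It is maximal monotone, paramonotone and pseudomonotone, and its gap function is finite ([5], Propositions 4 and 10). The point $z$ is the unique solution of $\mathrm{CP}(T,K)$.

## 5. WELLDEFINEDNESS AND CONVERGENCE FOR Φ₆

A monotone operator $T$ is *paramonotone* on $K$ if, for $x,y\in K$, $u\in T(x)$ and $v\in T(y)$, the equality $\langle u-v,x-y\rangle=0$ forces $u\in T(y)$ and $v\in T(x)$.

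**THEOREM 1:** *Let $K$ be a pointed hyperbolicity cone, $\varphi\in\Phi_6$ and $D=L_\varphi$. Let $T$ be maximal monotone with $K\subset\operatorname{int}\operatorname{dom}T$, and suppose that $\mathrm{CP}(T,K)$ has a solution. Then the sequence generated by GPPA is well defined and bounded. If $T$ is also paramonotone on $K$, all its cluster points are solutions; in particular, it then converges whenever the solution is unique.*

*Proof:* Let $z$ be a solution. By monotonicity,
$$\langle u,x-z\rangle\ge0\qquad\text{for all }x\in K,\ u\in T(x).\tag{9}$$

Fix $y\in\Omega$ and $\lambda>0$, and let $f$ be the closure of the convex function $L_\varphi(\cdot,y)$. By Lemma 2,
$$\langle\nabla f(x),e\rangle\le\langle\nabla H(x)-\nabla H(y),e\rangle=\log p(x)-\log p(y),$$
which tends to $-\infty$ as $x$ approaches a boundary point of $K$. Hence $\partial f$ is empty outside $\Omega$ ([17], Theorem 26.1).

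The operator $T+\lambda\partial f$ is maximal monotone, because $\operatorname{dom}T$ meets $\Omega$ ([18], Theorem 1). By Minty's theorem, for each $\varepsilon>0$ there exist $x_\varepsilon\in\Omega$ and $u_\varepsilon\in T(x_\varepsilon)$ with
$$u_\varepsilon+\lambda\nabla f(x_\varepsilon)+\varepsilon(x_\varepsilon-z)=0.$$
By (8) and (9), $B(z,x_\varepsilon)\le B(z,y)$, so $x_\varepsilon$ stays bounded. A maximal monotone operator has a closed graph, so any cluster point as $\varepsilon\to0$ is a zero of $T+\lambda\partial f$. Thus the sequence is well defined.

Put $u^{k+1}=-\lambda_k\nabla L_\varphi(x^{k+1},x^k)\in T(x^{k+1})$. By (8) and (9),
$$0\le\langle u^{k+1},x^{k+1}-z\rangle\le\lambda_k\big(B(z,x^k)-B(z,x^{k+1})\big).$$
Hence $\{x^k\}$ is bounded and, since $\lambda_k\le\tilde\lambda$, we have $\langle u^k,x^k-z\rangle\to0$. The operator $T$ is locally bounded on $K$. So for each cluster point $\bar x$ there exists $\bar u\in T(\bar x)$ with $\langle\bar u,\bar x-z\rangle=0$. For paramonotone $T$ this implies that $\bar x$ is a solution ([5], Proposition 2(ii)). □

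*Remark 1:* We do not claim convergence of the whole sequence when there are several solutions. The argument used for this on the orthant relies on a continuity property of $B$ which fails on curved boundaries [16].

## 6. CONSTRUCTION OF CYCLES

From now on $\Omega=\mathbf S^2_{++}$, an open subset of a three-dimensional space, and $D$ is a regular distance with metric $G$.

Fix $z\in\Omega$ and an affine plane $V$ through $z$. Let $\Pi$ be the orthogonal projection onto $V-z$, and let $\Pi^\perp$ be the complementary projection. Let $J$ be one of the two rotations of $V-z$ by a right angle, extended by zero on the normal line. Put $A_\varepsilon=J+\varepsilon\Pi$. Our operators will be
$$T_{\varepsilon,M}(x)=(A_\varepsilon+M\Pi^\perp)(x-z),\qquad\varepsilon,M>0.$$
They are strongly monotone.

For $y\in\Omega$ and $h,\varepsilon,\mu\ge0$, let $S(y;h,\varepsilon,\mu)$ be the solution $x\in\Omega$, when there is one, of
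$$\Pi\nabla D(x,y)+hA_\varepsilon(x-z)=0,\qquad\mu\,\Pi^\perp\nabla D(x,y)+\Pi^\perp(x-z)=0.\tag{10}$$
For $\mu=1/(hM)$ this is a step of GPPA for $T_{\varepsilon,M}$ with $\lambda=1/h$.

Let $G_V(x)$ be the restriction of $\Pi G(x)$ to $V-z$. We will compare short steps with the flow
$$G_V(x)\,\dot x=-A_\varepsilon(x-z),\qquad x\in V\cap\Omega.\tag{11}$$

**LEMMA 3:** *i) The map $S$ is single valued and continuous, and its domain is relatively open in $\Omega\times\mathbf R^3_+$.*

*ii) For $y$ in a compact subset of $V\cap\Omega$ and bounded $\varepsilon$, the point $S(y;h,\varepsilon,0)$ exists for small $h$, lies in $V$, and equals $y-hG_V(y)^{-1}A_\varepsilon(y-z)+o(h)$ uniformly.*

*Proof:* i) Let $F(x;y,h,\varepsilon,\mu)$ be the sum of the two left hand sides in (10). Suppose that it takes the same value at $x$ and $x'$. Put $d=x-x'$ and $g=\nabla D(x,y)-\nabla D(x',y)$. Then $\Pi g=-hA_\varepsilon d$ and $\Pi^\perp d=-\mu\Pi^\perp g$, so
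$$\langle g,d\rangle=-h\varepsilon\|\Pi d\|^2-\mu\|\Pi^\perp g\|^2\le0 .$$
Strict convexity gives $d=0$. Therefore
$$(x,y,h,\varepsilon,\mu)\mapsto\big(F(x;y,|h|,|\varepsilon|,|\mu|),\,y,h,\varepsilon,\mu\big)$$
is continuous and injective on $\Omega\times\Omega\times\mathbf R^3$. By invariance of domain, it is a homeomorphism onto an open set. This proves (i).

ii) We have $S(y;0,\varepsilon,0)=y$. By (i), $x=S(y;h,\varepsilon,0)$ exists for small $h$ and tends to $y$ uniformly. By (10) and (3), $x\in V$ and
$$G_V(y)(x-y)+o(\|x-y\|)=-hA_\varepsilon(x-z).$$
This gives first $x-y=O(h)$, and then the expansion. □

**LEMMA 4:** *Let $y\in V\cap\Omega$, $y\ne z$, $h_*\ge0$ and $\bar\varepsilon>0$. Suppose that for every $\varepsilon\in[0,\bar\varepsilon]$:*

*a) the point $S(y;h_*,\varepsilon,0)$ exists;*

*b) the trajectory of (11) starting there crosses the ray from $z$ through $y$ transversally at a time $\tau(\varepsilon)>0$, where $\tau$ is continuous.*

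*Write the crossing point as $z+R(\varepsilon)(y-z)$. If $R(0)>1>R(\bar\varepsilon)$, then GPPA cycles for $D$. If $h_*=0$, it does so with constant $\lambda_k$.*

*Proof:* Choose $\varepsilon_0\in(0,\bar\varepsilon)$ with $R(\varepsilon_0)>1$, and a unit normal $w$ to $V$. Let $\mathcal F^t_\varepsilon$ be the flow of (11). For small $s_0,\omega_0>0$, define on the box $[\varepsilon_0,\bar\varepsilon]\times[-s_0,s_0]\times[-\omega_0,\omega_0]$ the continuous map
$$\Psi(\varepsilon,s,\omega)=\mathcal F_\varepsilon^{\tau(\varepsilon)+s}\big(S(y+\omega w;h_*,\varepsilon,0)\big)-(y+\omega w).$$

Consider its components in the basis $y-z,\ J(y-z),\ w$. The third is $-\omega$. At $s=\omega=0$ the first is $R(\varepsilon)-1$. The second vanishes there and, by transversality, has a nonzero derivative in $s$. Choosing first $s_0$ and then $\omega_0$ small, we ensure that the $i$-th component has strictly opposite signs on the $i$-th pair of opposite faces of the box, for $i=1,2,3$.

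For a positive integer $N$, put $h=(\tau(\varepsilon)+s)/N$. Put $h'=h_*$ if $h_*>0$, and $h'=h$ otherwise. Starting at $y+\omega w$, perform one step of GPPA for $T_{\varepsilon,M}$ with parameter $1/h'$, followed by $N$ steps with parameter $1/h$. Let $\Psi_{N,M}(\varepsilon,s,\omega)$ be the last point minus the first. Define $\Psi_{N,\infty}$ in the same way, with $\mu=0$ in (10).

The vector field in (11) is $C^1$. Lemma 3 and the discrete Gronwall inequality show that $\Psi_{N,\infty}$ is defined for large $N$ and tends to $\Psi$ uniformly on the box. For fixed large $N$, Lemma 3(i) shows that $\Psi_{N,M}$ is defined and continuous for large $M$, and tends to $\Psi_{N,\infty}$ uniformly.

So some $\Psi_{N,M}$ has the same signs as $\Psi$ on the faces. By the Poincaré–Miranda theorem it has a zero. Repeating the corresponding $N+1$ parameters gives a periodic sequence. This sequence is not constant, because $y+\omega w\neq z$ and $z$ is the only zero of $T_{\varepsilon,M}$. □

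*Remark 2:* Two observations help to verify the hypotheses. Let $v=x-z\neq0$, and let $\vartheta$ be the polar angle of $v$ in $V-z$, increasing in the direction $-Jv$. Along (11),
$$\dot\vartheta=\langle G_V(x)^{-1}A_\varepsilon v,Jv\rangle/\|v\|^2 .$$
On a compact subset of $V\cap\Omega$ this is bounded below by a positive constant when $\varepsilon$ is small. Trajectories which stay there thus cross every ray from $z$ transversally, and the time needed to reach a given angle depends continuously on the data.

Secondly, the gradient of $B(z,\cdot)$ is $\nabla^2H(x)(x-z)$. Hence $B(z,\cdot)$ increases strictly along rays from $z$.

The first application of Lemma 4 uses conservation of the relative entropy, as in Lotka–Volterra systems.

**LEMMA 5:** *Suppose that $G=\nabla^2H$ and that there exist $x,y,z\in\Omega$ with*
$$\langle\nabla D(x,y),z-x\rangle=0,\qquad\langle\log x-\log y,z\rangle<\operatorname{tr}(x-y).\tag{12}$$
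*Then GPPA cycles for $D$.*

*Proof:* By (4), $B(z,x)>B(z,y)\ge0$, so $x\ne y$ and $x\ne z$. Strict convexity gives $\langle\nabla D(x,y),x-y\rangle>0$. Hence $x-y$ and $x-z$ are independent, and $x,y,z$ span a plane $V$.

The vector $\Pi\nabla D(x,y)$ is nonzero and orthogonal to $x-z$. For one choice of $J$ it equals $-h_*J(x-z)$ with $h_*>0$. Thus $x=S(y;h_*,0,0)$.

Along (11),
$$\frac{d}{dt}B(z,x(t))=\langle x(t)-z,\,G_V\dot x(t)\rangle=-\varepsilon\|x(t)-z\|^2 .$$
Since $z\succ0$, the sublevel sets of $B(z,\cdot)$ are compact subsets of $\Omega$. Fix $\bar\varepsilon>0$ so small that, for $\varepsilon\in[0,\bar\varepsilon]$, the point $S(y;h_*,\varepsilon,0)$ exists and is close to $x$, and Remark 2 applies to its whole trajectory.

Let $\tau(\varepsilon)$ be the time of the $j$-th crossing of the ray through $y$. For $\varepsilon=\bar\varepsilon$ the trajectory tends to $z$, so $R(\bar\varepsilon)<1$ if $j$ is large. For $\varepsilon=0$ it stays on the level $B(z,x)>B(z,y)$, so $R(0)>1$. Lemma 4 applies. □

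The second application covers all other metrics. The special role of $\nabla^2H$, the Bogoliubov–Kubo–Mori metric, is familiar in information geometry [9]. The proof is a perturbation computation of Pontryagin–Melnikov type.

**PROPOSITION 3:** *Let $\varphi\in\Phi$, and let $D$ be a matrix extension of $d_\varphi$ whose metric is not $\nabla^2H$. Then GPPA cycles for $D$, with constant $\lambda_k$.*

*Proof:* Use (E2) with $Q=\operatorname{diag}(1,-1)$, together with (E3). At $Y=\operatorname{diag}(y_1,y_2)$ we get
$$\langle G(Y)W,W\rangle=\frac{W_{11}^2}{y_1}+\frac{W_{22}^2}{y_2}+2\gamma(y_1,y_2)W_{12}^2 ,$$
where $\gamma$ is $C^1$, symmetric and homogeneous of degree $-1$. By (E2), $\gamma$ determines $G$. For $\nabla^2H$ the coefficient is $\gamma_0=(\log y_1-\log y_2)/(y_1-y_2)$.

The product $(y_1-y_2)(\gamma_0-\gamma)$ is a $C^1$ function $\rho(r)$ of $r=y_1/(y_1+y_2)$, and $\rho(1/2)=0$. Since $G\neq\nabla^2H$, there exists $q\in(1/2,1)$ with $\rho'(q)\ne0$. We take as solution $Z=\operatorname{diag}(q,1-q)$.

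Describe $X$ near $Z$ by its eigenvalues $x_1=\sigma r>x_2=\sigma(1-r)$ and its leading eigenvector $(\cos\theta,\sin\theta)$, with $\theta$ near $0$. In the eigenbasis of $X$, the off-diagonal entries of $\dot X$ and $X-Z$ are $(x_1-x_2)\dot\theta$ and $(2q-1)\sin\theta\cos\theta$. Writing $\nabla^2H=G+(\nabla^2H-G)$, we find that along (11), for any plane through $Z$,
$$\frac d{dt}B(Z,X)=-\varepsilon\|X-Z\|^2+(2q-1)\rho(r)\frac d{dt}\sin^2\theta.\tag{13}$$

Consider the planes $V_\eta=\{X:X_{12}=\eta(\operatorname{tr}X-1)\}$, with $J$ depending continuously on $\eta$. On $V_\eta$,
$$\sin\theta\cos\theta=\eta\,\frac{1-1/\sigma}{2r-1}.\tag{14}$$
For $\varepsilon=\eta=0$, the trajectories near $Z$ are the closed level curves of
$$B(Z,X)=\sigma-1-\log\sigma+q\log\frac qr+(1-q)\log\frac{1-q}{1-r}.$$
Choose such a curve $\Gamma$ so small that $r$ ranges over an interval $[r_-,r_+]\subset(1/2,1)$ on which $\rho'$ does not vanish. Let $Y=\operatorname{diag}(r_+,1-r_+)\in\Gamma$. The ray from $Z$ through $Y$ lies in every $V_\eta$, and $\theta=0$ on it.

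For small $\varepsilon\ge0$ and $|\eta|$, the trajectory starting at $Y$ returns transversally to this ray after one turn, at a time which is continuous in $(\varepsilon,\eta)$. Let $\Delta(\varepsilon,\eta)$ be the change in $B(Z,\cdot)$ during this turn. Fix a small $\bar\varepsilon>0$. By (13), $\Delta(\bar\varepsilon,0)<0$, and so $\Delta(\bar\varepsilon,\eta)<0$ for small $|\eta|$.

For $\varepsilon=0$, integrate (13) by parts. The boundary terms vanish, and (14) gives
$$\lim_{\eta\to0}\frac{\Delta(0,\eta)}{\eta^2}=-(2q-1)\oint_\Gamma\Big(1-\frac1\sigma\Big)^2\frac{\rho'(r)}{(2r-1)^2}\,dr.\tag{15}$$
Over each $r\in(r_-,r_+)$, the curve $\Gamma$ has two points $\sigma_-<1<\sigma_+$, and $\sigma_+-\sigma_-=\log\sigma_+-\log\sigma_-$. Their logarithmic mean is $1$ and exceeds their harmonic mean. Hence $1/\sigma_-+1/\sigma_+>2$, which implies
$$(1-1/\sigma_-)^2>(1-1/\sigma_+)^2.$$
Therefore the integral in (15) is not zero.

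Replacing $J$ by $-J$ reverses $\Gamma$, so we may take the limit in (15) to be positive. For small $\eta\ne0$ we then have $\Delta(0,\eta)>0>\Delta(\bar\varepsilon,\eta)$. By Remark 2, Lemma 4 applies on $V_\eta$ with $h_*=0$. □

*Example 3:* Two standard matrix extensions of $d_{\varphi_H}$ are
$$2\|X^{1/2}-Y^{1/2}\|^2\qquad\text{and}\qquad2\operatorname{tr}\big(X+Y-2(Y^{1/2}XY^{1/2})^{1/2}\big);$$
see [4]. The second is twice the squared Bures–Wasserstein distance. Their coefficients $\gamma$ are $4/(\sqrt{y_1}+\sqrt{y_2})^2$ and $2/(y_1+y_2)$. So GPPA cycles for both with a constant parameter, although $\varphi_H\in\Phi_5\cap\Phi_6$.

## 7. NONCONVERGENCE RESULTS

We begin by showing that $\Phi_6$ cannot be enlarged within $\Phi_4$ in Theorem 1.

**THEOREM 2:** *Let $\varphi\in\Phi_4$. Then GPPA cycles for $L_\varphi$ on $\mathbf S^2_+$ if and only if $\varphi\notin\Phi_6$.*

*Proof:* Theorem 1 excludes cycles when $\varphi\in\Phi_6$. Suppose that $(c-1)(c\varphi''(c)-1)>0$ for some $c>0$. We claim that there exist $0<a<c<b$ with
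$$\varphi'(a)+\varphi'(b)=\varphi'(c),\qquad ab<c.\tag{16}$$
Let $\eta>0$ be small.

- If $c>1$, take $b=c+\eta$ and solve the equation for $a$. Then $a=1-\varphi''(c)\eta+o(\eta)$, and $\log(ab/c)=(1/c-\varphi''(c))\eta+o(\eta)<0$.
- If $c<1$, take $a=c-\eta$ and solve for $b$. Then $b=1+\varphi''(c)\eta+o(\eta)$, and $\log(ab/c)=(\varphi''(c)-1/c)\eta+o(\eta)<0$.

This proves the claim.

Write $c=\alpha a+(1-\alpha)b$. Let $e_1,e_2$ be the canonical basis of $\mathbf R^2$, let $w=(1,\omega)^t$ with $\omega\ne0$, and put
$$Y=\alpha\,e_1e_1^t+(1-\alpha)\,ww^t,\qquad X=a\alpha\,e_1e_1^t+b(1-\alpha)\,ww^t .$$
The matrix $X-sY$ is positive definite for $s<a$, indefinite for $a<s<b$, and negative definite for $s>b$. Let $P_s$ be the projection onto its positive eigenspace. Then (6) becomes
$$\nabla L_\varphi(X,Y)=\varphi'(a)I+\int_a^b\varphi''(s)P_s\,ds .$$

As $\omega\to0$, we have $X-sY\to(c-s)e_1e_1^t$. Since $P_s$ has rank one on $(a,b)$, it tends to $e_1e_1^t$ for $a<s<c$ and to $e_2e_2^t$ for $c<s<b$. Applying this to $\varphi$ and to $\psi$, and using (16), we get
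$$\nabla L_\varphi(X,Y)\to\operatorname{diag}(\varphi'(c),0),\qquad\log X-\log Y\to\operatorname{diag}\big(\log c,\log(ab/c)\big).$$

Fix $\zeta_2>0$ so large that $c\log c+\zeta_2\log(ab/c)<c-1$. Let $Z=\operatorname{diag}(\zeta_1,\zeta_2)$, where $\zeta_1$ is determined by $\langle\nabla L_\varphi(X,Y),Z-X\rangle=0$. Since $\varphi'(c)\ne0$, this is possible for small $\omega$, and $\zeta_1\to c$. Also $\operatorname{tr}(X-Y)\to c-1$. So $Z\succ0$ and (12) holds for small $\omega$. Lemma 5 completes the proof. □

We now turn to arbitrary matrix extensions.

**DEFINITION 6:** *A* corner *is a function $\chi:[a,b]\to\mathbf R$ of the form*
$$\chi(t)=g_1(t-s)\ \text{ for }t\le s,\qquad\chi(t)=g_2(t-s)\ \text{ for }t\ge s,$$
*where $1<a<s<b$, $\ 0<g_1<g_2$, and*
$$g_1\log a<g_2(1-1/s).\tag{17}$$
*We denote by $\mathcal U(\chi,\delta)$ the open set of $\varphi\in\Phi$ with $\max_{[a,b]}|\varphi-\varphi(s)-\chi|<\delta$.*

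For instance, one may take $(a,s,b)=(3,8,9)$ and $(g_1,g_2)=(1,2)$.

For a function with a single kink, the two bounds of Lemma 1 can coincide on noncommuting pairs. A related phenomenon for the total variation distance is discussed in [15]. The next lemma turns this coincidence into control of the gradient.

Given a corner $\chi$ and $Y\succ0$, let $U(Y)$ be the open set of $X\in\mathbf S^2$ such that:

- $X-sY=\beta_+P_+-\beta_-P_-$, with $\beta_\pm>0$ and complementary orthogonal projections $P_\pm$ of rank one;
- $W:=Y-\kappa_+P_+-\kappa_-P_-\succ0$, where $\kappa_+=\beta_+/(b-s)$ and $\kappa_-=\beta_-/(s-a)$.

**LEMMA 6:** *Let $X\in U(Y)$. Then $X\succ0$, and there exist $C,\delta_0>0$, depending only on $\chi$, $X$ and $Y$, such that*
$$\|\nabla D(X,Y)-g_2P_+-g_1P_-\|\le C\sqrt\delta$$
*whenever $\delta\le\delta_0$, $\varphi\in\mathcal U(\chi,\delta)$ and $D$ is a matrix extension of $d_\varphi$.*

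*Proof:* Define $\ell=g_2\beta_+-g_1\beta_-$ on $U(Y)$. This function is smooth, and $\nabla\ell=g_2P_++g_1P_-$. Every point of $U(Y)$ satisfies
$$(X,Y)=(sW,W)+(b\kappa_+P_++a\kappa_-P_-,\ \kappa_+P_++\kappa_-P_-).$$
In particular $X\succ0$. By Lemma 1,
$$D(X,Y)\le\varphi(s)\operatorname{tr}W+\kappa_+\varphi(b)+\kappa_-\varphi(a)\le\ell(X)+(\varphi(s)+\delta)\operatorname{tr}Y .$$

Put $y_\pm=\langle P_\pm,Y\rangle$. Since $W\succ0$, we have $y_\pm>\kappa_\pm$. So $s+\beta_+/y_+\in(s,b)$ and $s-\beta_-/y_-\in(a,s)$. By Lemma 1(ii),
$$D(X,Y)\ge y_+\varphi\Big(s+\frac{\beta_+}{y_+}\Big)+y_-\varphi\Big(s-\frac{\beta_-}{y_-}\Big)\ge\ell(X)+(\varphi(s)-\delta)\operatorname{tr}Y .$$

Now let $N\in\mathbf S^2$ have norm one, and let $t>0$ be small. Convexity and the two bounds give
$$\langle\nabla D(X,Y),N\rangle\le\frac{D(X+tN,Y)-D(X,Y)}t\le\langle\nabla\ell(X),N\rangle+C_1t+\frac{2\delta\operatorname{tr}Y}t ,$$
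where $C_1$ and the allowed range of $t$ depend only on $\chi$, $X$ and $Y$. Take $t=\sqrt\delta$. □

**LEMMA 7:** *For every corner $\chi$ there exists $\delta(\chi)>0$ such that, if $\varphi\in\mathcal U(\chi,\delta(\chi))$, then GPPA cycles for every matrix extension of $d_\varphi$.*

*Proof:* By Proposition 3, we need only consider extensions with metric $\nabla^2H$. For these it is enough to verify (12).

By (17) there exists $c\in(a,s)$ with $g_1\log c<g_2(1-1/s)$. Choose $\zeta_1,\zeta_2>0$ with
$$g_1\zeta_1+g_2\zeta_2=g_1s,\qquad\zeta_1\log s+\zeta_2\log c<s-1.\tag{18}$$
This is possible because the inequality holds at $\zeta_1=0$, $\zeta_2=g_1s/g_2$. Put $Z_0=\operatorname{diag}(\zeta_1,\zeta_2)$ and $\Lambda=\operatorname{diag}(g_1,g_2)$.

For $\omega,\kappa,\beta>0$ and $w=(1,\omega)^t$, let
$$Y=Y_\kappa=ww^t+\kappa\,e_1e_1^t,\qquad X=s\,ww^t+c\kappa\,e_1e_1^t+\beta\,e_2e_2^t .$$
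Then $X-sY=\beta\,e_2e_2^t-(s-c)\kappa\,e_1e_1^t$, so $g_2P_++g_1P_-=\Lambda$. Since $\kappa_-=\kappa(s-c)/(s-a)<\kappa$, the matrix $Y-\kappa_-e_1e_1^t$ is positive definite. Hence $X\in U(Y)$ for small $\beta$.

We let $\beta$, $\kappa$ and $\omega$ tend to zero, in this order. Let $P$ be the projection onto $w$. As $\kappa\to0$, the eigenvalues of $Y_\kappa$ are $\|w\|^2+O(\kappa)$ and $\kappa\omega^2\|w\|^{-2}(1+O(\kappa))$. Its eigenprojections are $P+O(\kappa)$ and $I-P+O(\kappa)$. Therefore
$$\log Y_\kappa=C_\omega+(\log\kappa)(I-P)+o(1),$$
with a matrix $C_\omega$ independent of $\kappa$. For $\beta=0$ we have $X=sY_{c\kappa/s}$, so $\log X-\log Y\to(\log s)P+(\log c)(I-P)$. In the iterated limit we obtain
$$X\to\operatorname{diag}(s,0),\qquad Y\to\operatorname{diag}(1,0),\qquad\log X-\log Y\to\operatorname{diag}(\log s,\log c).$$

By (18), we can now fix $Y\succ0$ and $X\in U(Y)$, depending only on $\chi$, such that
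$$\frac{\langle\Lambda,X\rangle}{\langle\Lambda,Z_0\rangle}\,\langle\log X-\log Y,Z_0\rangle<\operatorname{tr}(X-Y).\tag{19}$$
By Lemma 6, there exists $\delta(\chi)>0$ such that (19) remains true, with a positive quotient, when $\Lambda$ is replaced by $\nabla D(X,Y)$. This holds for every matrix extension $D$ of $d_\varphi$ and every $\varphi\in\mathcal U(\chi,\delta(\chi))$. Then
$$Z=\frac{\langle\nabla D(X,Y),X\rangle}{\langle\nabla D(X,Y),Z_0\rangle}\,Z_0$$
is positive definite and satisfies (12). Lemma 5 applies. □

It remains to show that every kernel of $\Phi_5$ can be approximated by kernels of $\Phi_5$ to which Lemma 7 applies.

**THEOREM 3:** *There is an open and dense subset $\mathcal U$ of $\Phi_5$ such that, for every $\varphi\in\mathcal U$, GPPA cycles for every matrix extension of $d_\varphi$.*

*Proof:* Let $\mathcal U$ be the union of the sets $\Phi_5\cap\mathcal U(\chi,\delta(\chi))$ over all corners $\chi$. It is open in $\Phi_5$ and, by Lemma 7, it has the stated property. We prove density. Put
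$$O=\{(t,v):\ t>1,\ \ 1-1/t<v<\log t\}.$$
Let $\varphi\in\Phi_5$. Replacing it by $(1-\epsilon)\varphi+\epsilon\varphi_H\in\Phi_5$ with small $\epsilon>0$, we may assume that the graph of $\varphi'$ over $(1,\infty)$ lies in the open set $O$.

Fix $\eta>0$ and choose, in succession:

- $s\in(1,1+\eta)$ with $\log s<\varphi'(1+\eta)$;
- $g_2\in(1-1/s,\ \log s)$;
- $g_1\in(1-1/s,\ g_2)$ with $g_1^2<g_2(1-1/s)$;
- $a\in(e^{g_1},s)$ so close to $e^{g_1}$ that (17) holds;
- $b\in(s,1+\eta)$ with $1-1/b<g_2$.

These numbers define a corner $\chi$. The polygonal line through $(a,g_1)$, $(s,g_1)$, $(s,g_2)$, $(b,g_2)$ lies in $O$. So there is a strictly increasing, continuous, piecewise linear function $g$ on $[a,b]$, with graph in $O$, such that
$$g(a)=g_1,\qquad g(b)=g_2,\qquad\int_a^b|g-\chi'|<\delta(\chi).$$

Any two points of $O$ which are strictly ordered in both coordinates can be joined by a strictly increasing, piecewise smooth graph inside $O$. It suffices to truncate the linear interpolant from below by $1-1/t+\epsilon'$ and from above by $\log t-\epsilon'$, for small $\epsilon'>0$.

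Take $t_0\in(1,e^{g_1})$, so that $\varphi'(t_0)<g_1$. Join $(t_0,\varphi'(t_0))$ to $(a,g_1)$, and $(b,g_2)$ to $(1+\eta,\varphi'(1+\eta))$. Set $g=\varphi'$ outside $[t_0,1+\eta]$. Rounding off finitely many kinks makes $g$ a strictly increasing $C^1$ function. We can do this while keeping the inequality for the integral, keeping the graph over $(1,\infty)$ in $O$, and keeping $g=\varphi'$ outside a compact subinterval of $(1,1+2\eta)$.

The kernel $\tilde\varphi(t)=\int_1^tg$ then belongs to $\Phi_5\cap\mathcal U(\chi,\delta(\chi))$, and
$$\sup|\tilde\varphi-\varphi|\le2\eta\log(1+2\eta).$$
Since $\eta$ is arbitrary, $\mathcal U$ is dense. □

*Remark 3:* When the metric is $\nabla^2H$, our cycles use two values of $\lambda_k$, as the hypotheses of [5] allow. We have not shown that a single value suffices in that case. Nor do we decide whether some kernel of $\Phi_5$ outside $\mathcal U\cup\Phi_6$ has a matrix extension free of cycles.

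The following statement collects what has been proved about the class of [5].

**THEOREM 4:** *Consider GPPA on $\mathbf S^2_+$. Call a matrix extension* convergent *if, for every strongly monotone affine operator, every starting point and every bounded sequence of positive parameters, the iterates exist and converge to the solution. Let $\varphi\in\Phi_5$.*

*i) A convergent matrix extension of $d_\varphi$ has metric $\nabla^2H$.*

*ii) The extension $L_\varphi$ is convergent if and only if $\varphi\in\Phi_6$.*

*iii) The kernels of $\Phi_5$ which have some convergent matrix extension form a nowhere dense subset of $\Phi_5$, and this subset contains $\Phi_5\cap\Phi_6$.*

*Proof:* Item (i) is a consequence of Proposition 3. A strongly monotone affine operator is paramonotone and its complementarity problem has exactly one solution, so Theorems 1 and 2 give (ii). Item (iii) combines (ii) with Theorem 3. □

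## REFERENCES

1. A. AUSLENDER and M. HADDOU, An interior-proximal method for convex linearly constrained problems and its extension to variational inequalities, *Math. Programming*, 1995, 71, p. 77-100.
2. A. AUSLENDER and M. TEBOULLE, Interior gradient and proximal methods for convex and conic optimization, *SIAM J. Optim.*, 2006, 16, p. 697-725.
3. H. H. BAUSCHKE, O. GÜLER, A. S. LEWIS and H. S. SENDOV, Hyperbolic polynomials and convex analysis, *Canad. J. Math.*, 2001, 53, p. 470-488.
4. R. BHATIA, S. GAUBERT and T. JAIN, Matrix versions of the Hellinger distance, *Lett. Math. Phys.*, 2019, 109, p. 1777-1804.
5. R. S. BURACHIK and A. N. IUSEM, A generalized proximal point algorithm for the nonlinear complementarity problem, *RAIRO Oper. Res.*, 1999, 33, p. 447-479.
6. J.-S. CHEN and S. PAN, An entropy-like proximal algorithm and the exponential multiplier method for convex symmetric cone programming, *Comput. Optim. Appl.*, 2010, 47, p. 477-499.
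7. M. DOLJANSKY and M. TEBOULLE, An interior proximal algorithm and the exponential multiplier method for semidefinite programming, *SIAM J. Optim.*, 1998, 9, p. 1-13.
8. P. E. FRENKEL, Integral formula for quantum relative entropy implies data processing inequality, *Quantum*, 2023, 7, article 1102.
9. M. R. GRASSELLI and R. F. STREATER, On the uniqueness of the Chentsov metric in quantum information geometry, *Infin. Dimens. Anal. Quantum Probab. Relat. Top.*, 2001, 4, p. 173-182.
10. F. HIAI, M. MOSONYI and M. TOMAMICHEL, Hockey stick f-divergences, arXiv:2607.08760, 2026.
11. C. HIRCHE and M. TOMAMICHEL, Quantum Rényi and f-divergences from integral representations, *Comm. Math. Phys.*, 2024, 405, n° 9.
12. A. N. IUSEM, B. F. SVAITER and M. TEBOULLE, Entropy-like proximal methods in convex programming, *Math. Oper. Res.*, 1994, 19, p. 790-814.
13. A. S. LEWIS, P. A. PARRILO and M. V. RAMANA, The Lax conjecture is true, *Proc. Amer. Math. Soc.*, 2005, 133, p. 2495-2499.
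14. P.-C. LIU, C. HIRCHE and H.-C. CHENG, Layer cake representations for quantum divergences, arXiv:2507.07065, 2025.
15. K. MATSUMOTO, A new quantum version of f-divergence, arXiv:1311.4722.
16. E. PAUWELS, On the nature of Bregman functions, arXiv:2302.02689, 2023.
17. R. T. ROCKAFELLAR, *Convex Analysis*, Princeton University Press, 1970.
18. R. T. ROCKAFELLAR, On the maximality of sums of nonlinear monotone operators, *Trans. Amer. Math. Soc.*, 1970, 149, p. 75-88.
19. R. T. ROCKAFELLAR, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.*, 1976, 14, p. 877-898.
20. M. TEBOULLE, Convergence of proximal-like algorithms, *SIAM J. Optim.*, 1997, 7, p. 1069-1083.
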